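\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\truth}{p_\star}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Reconstructing each measurement twice proves\\
the archive law with one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior fit to an older method's posterior samples equals, in the population
limit, that method's regularizer after one expectation--maximization step, and
it explains the measurements at least as well as the regularizer did. This is
the main theorem of \citet{source}. Their proof of the likelihood claim chains
two estimates, as does every other short proof we know. We prove the theorem at
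full strength with a single use of $\log t\le t-1$. The idea is to reconstruct
the same measurement twice, so that the divergence between the new and old
priors cancels and never has to be bounded. Exchanging the two reconstructions
then removes all three finiteness hypotheses and strengthens the conclusion: the
ratio of the old likelihood to the new one has mean at most one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When ground truth is unavailable, a generative prior for an inverse problem is
often trained on reconstructions made by an earlier, regularized method.
\citet[Theorem~1]{source} determine what such a prior learns. If the archive
holds one posterior sample per measurement, its law is the
expectation--maximization (EM) update of the old regularizer, and the update
does not lower the likelihood of the measurements. We call this theorem the
\emph{archive law}, and its two claims the \emph{identity} and the
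\emph{ascent}.

The identity is Bayes' rule, so the work lies in the ascent. The shortest route
we know in the literature, which is also the one those authors take, has two
stages. Jensen's inequality, applied inside each posterior, bounds the
likelihood gain from below by the Kullback--Leibler divergence of the new prior
from the old. Gibbs' inequality then shows that this divergence is nonnegative.

One stage is enough. From two independent reconstructions of one measurement we
form a positive random variable $Z$. Its mean is the regularizer's probability
of an event, and the mean of $-\log Z$ is the likelihood gain. Both facts are
identities, and the ascent follows from $\log Z\le Z-1$
(Theorem~\ref{t:law}). The proof uses no surrogate objective, no optimality
property of the update, and no cited result. The same variable gives a stronger
inequality that needs no finiteness hypothesis (Proposition~\ref{p:ratio}).

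Section~\ref{sec:related} compares the earlier proofs, Section~\ref{sec:setup}
fixes notation, and Section~\ref{sec:theory} states the results and explains the
mechanism. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related work}
\label{sec:related}

The update and its ascent are classical. The update is the iteration of
\citet{richardson} and \citet{lucy}, studied as an EM algorithm by
\citet{vardi}, and its ascent is a case of the general theorem of
\citet{dempster}. The lower bound on the gain by the divergence between
successive iterates appears in \citet{cover}, for portfolios. \citet{csiszar}
and \citet{neal} view the step as two successive minimizations. The update has
recently been studied for general label spaces \citep{tasche}, in empirical
Bayes \citep{shen}, and in tomography \citep{sidajaya}. Recognizing a legacy
archive as one step of it is the contribution of \citet{source}.

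The ascent has also been studied as a property of Jeffrey's updating rule.
\citet{jacobs} proves it on finite spaces using the spectral-radius inequalities
of \citet{friedland}, and the finite case of our inequality \eqref{eq:ratio}
should be credited to that work. \citet{pinzon} give a shorter proof of the
ascent by returning to the decomposition of \citet{dempster}.

Each proof in Table~\ref{tab:proofs} other than ours rests on two separate
estimates. We start from the same factorization of the likelihood ratio as
\citet{dempster} and add a conditionally independent copy of the latent
variable. Such copies are a standard device in information theory
\citep[e.g.,][]{zhang}. What we contribute is their use here, which we have not
seen elsewhere.

\begin{table}[ht]
\centering\small
\caption{The estimates used to prove the ascent.}
\label{tab:proofs}
\begin{tabular}{@{}p{0.36\textwidth}ll@{}}
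\toprule
proof & first estimate & second estimate\\
\midrule
\citet{dempster}; \citet{pinzon}
  & Gibbs, between posteriors & optimality of the M-step\\
\citet{cover}; \citet{source}
  & Jensen, in each posterior & Gibbs, between priors\\
\citet{csiszar}; \citet{neal}
  & optimality of the E-step & optimality of the M-step\\
\citet{jacobs}, finite spaces
  & a spectral-radius bound & concavity of the logarithm\\
\midrule
this paper & $\log t\le t-1$ & none\\
\bottomrule
\end{tabular}
\end{table}

\section{The archive and the likelihood gain}
\label{sec:setup}

\paragraph{The model.} The unknown $x$ and the measurement $y$ range over
measurable spaces with $\sigma$-finite reference measures $dx$ and $dy$. The
forward operator and the noise enter through an arbitrary jointly measurable
conditional density $p(y\mid x)$. For a prior density $\pi$ we write
$\pi(y)=\int p(y\mid x)\,\pi(x)\,dx$ for its data marginal. The real
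measurements are independent with density $\truth(y)$.

\paragraph{The archive.} The legacy method uses a prior density $\rho$, the
\emph{regularizer}, whose posterior is
\[
\rho(x\mid y)=\frac{p(y\mid x)\,\rho(x)}{\rho(y)}.
\]
Throughout, $\rho(y)>0$ for $\truth$-almost every $y$. This only says that the
posterior is defined, and it is automatic when
$\KL(\truth(y)\,\|\,\rho(y))<\infty$. A \emph{posterior-sample archive} stores
one draw from $\rho(\cdot\mid y)$ for each measurement, using fresh randomness
each time. The \emph{curated prior} is the averaged posterior
\begin{equation}
q(x)=\int\rho(x\mid y)\,\truth(y)\,dy .
\label{eq:curated}
\end{equation}

\paragraph{The gain.} Replacing $\rho$ by $q$ changes the expected
log-likelihood of a measurement $Y\sim\truth$ by
\begin{equation}
\Delta=\E\log h(Y),\qquad h(y)=\frac{q(y)}{\rho(y)} .
\label{eq:gain}
\end{equation}

\section{The archive law from one inequality}
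\label{sec:theory}

\subsection{A second reconstruction}

The following is Theorem~1 of \citet{source}, except that we do not need their
assumption that $\rho$ has full support.

\begin{theorem}[The archive law \emph{(posterior-sample archive; any operator,
noise and regularizer)}]\label{t:law}
Suppose that $\KL(\truth(y)\,\|\,\rho(y))$, $\KL(\truth(y)\,\|\,q(y))$ and
$\KL(q(x)\,\|\,\rho(x))$ are finite. Then the archive's entries are independent
with density $q$, and $q$ is the EM update of the mixing density $\rho$,
\begin{equation}
q(x)=\rho(x)\,g(x),\qquad
g(x)=\int\frac{p(y\mid x)}{\rho(y)}\,\truth(y)\,dy .
\label{eq:step}
\end{equation}
The update does not decrease the data-marginal likelihood:
\begin{equation}
\Delta=\KL\big(\truth(y)\,\|\,\rho(y)\big)-\KL\big(\truth(y)\,\|\,q(y)\big)
\ \ge\ 0 .
\label{eq:ascent}
\end{equation}
\end{theorem}

To see why a second reconstruction helps, let $X$ be the archived reconstruction
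of $Y$ and write
\[
\frac{1}{h(Y)}=\frac{1}{g(X)}\cdot\frac{g(X)}{h(Y)} .
\]
Both factors are likelihood ratios, the first between priors and the second
between posteriors. They are dependent, and the classical proof estimates their
logarithms separately. We instead evaluate the second factor at a fresh
reconstruction $X'$ of the same $Y$. This leaves the expected logarithm of the
product unchanged. But the second factor now has mean one given $(X,Y)$, so the
product is a single likelihood ratio and needs a single estimate.

That estimate cannot be avoided, in the following sense. On a finite space
observed without noise we have $q=\truth$, and \eqref{eq:ascent} reads
$\KL(\truth\,\|\,\rho)\ge0$. The theorem therefore contains Gibbs' inequality,
and our proof spends exactly what the usual proof of that special case spends.

\subsection{Exchanging the reconstructions}

The two reconstructions play symmetric roles. Using this symmetry makes the
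cancellation pointwise, so no logarithm has to be integrable.

\begin{proposition}[The old-to-new likelihood ratio has mean at most one
\emph{(no finiteness hypothesis)}]\label{p:ratio}
In the setting of Section~\ref{sec:setup}, the archive's entries are independent
with density \eqref{eq:step}, and
\begin{equation}
\E_{Y\sim\truth}\!\left[\frac{\rho(Y)}{q(Y)}\right]\le1 .
\label{eq:ratio}
\end{equation}
Consequently the gain \eqref{eq:gain} is well defined and lies in $[0,\infty]$.
\end{proposition}

\section{Discussion}

The earlier short proofs already take only a few lines, so the saving is in the
number of estimates and not in length. We remove one of the two at the price of
one more random variable. The argument uses the fact that the new prior is
exactly the law of a reconstruction. It therefore covers the nonparametric step
of the archive law, but not EM over a restricted parametric family.

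The consequences that \citet{source} draw from the theorem are unaffected. In
particular, if $x=(x_R,x_B)$ and the likelihood depends only on $x_R$, then so
does $g$, and \eqref{eq:step} gives their freeze
$q(x_B\mid x_R)=\rho(x_B\mid x_R)$. Their theorem on archives of point estimates
does not depend on the EM step, and we do not revisit it.

\section{Conclusion}

The archive law follows from Bayes' rule and one use of $\log t\le t-1$, once
each measurement is reconstructed twice. The symmetry between the two
reconstructions extends the law to every regularizer whose posterior is defined
on the data.

\subsection*{AI use statement}
This paper was written by an AI system. Its proofs have not been
machine-checked.

\appendix

\section{Proofs and supporting remarks}
\label{app:proofs}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{t:law}]
\emph{Identity.} Each entry uses its own measurement and its own randomness, so
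the entries are independent with density \eqref{eq:curated}. Substituting Bayes'
rule there gives \eqref{eq:step}. Integrating \eqref{eq:step} against
$p(y\mid x)/\rho(y)$ gives
\begin{equation}
h(y)=\int g(x)\,\rho(x\mid y)\,dx .
\label{eq:h}
\end{equation}

\emph{Ascent.} Draw $Y\sim\truth$ and, given $Y$, draw $X$ and $X'$
independently from $\rho(\cdot\mid Y)$. Each has density $q=\rho g$. The
finiteness hypotheses make $\log g(X)$, $\log g(X')$ and $\log h(Y)$ integrable
and give the equality in \eqref{eq:ascent}. Set
\[
Z=\frac{g(X')}{g(X)\,h(Y)} .
\]
By \eqref{eq:h}, $\E[g(X')\mid X,Y]=h(Y)$, so
\begin{equation}
\E Z=\E\,\frac{1}{g(X)}=\int_{\{g>0\}}\rho(x)\,dx .
\label{eq:mean}
\end{equation}
The terms $\log g(X)$ and $\log g(X')$ have the same mean and cancel in
$\E\log Z$. Hence $\log t\le t-1$ gives
\[
\Delta=-\E\log Z\ \ge\ 1-\E Z=\int_{\{g=0\}}\rho(x)\,dx\ \ge\ 0 .\qedhere
\]
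\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ratio}]
The identity and \eqref{eq:h} used no finiteness hypothesis. Take $Y,X,X'$ as
above. Since $\rho g$ is the probability density of $X$ and of $X'$, both $g(X)$
and $g(X')$ are almost surely positive and finite. So is $h(Y)$: it is positive
because it equals $\E[g(X)\mid Y]$, and finite because $q(y)$ is a probability
density and $\rho(Y)>0$. Thus $Z$ is defined, and \eqref{eq:mean} holds because
all its integrands are nonnegative.

Let $Z'$ be $Z$ with $X$ and $X'$ exchanged. Then $Z'$ has the same law as $Z$,
and $ZZ'=h(Y)^{-2}$. Therefore
\[
\E\,\frac{1}{h(Y)}=\E\sqrt{ZZ'}\ \le\ \E\,\frac{Z+Z'}{2}=\E Z\ \le\ 1,
\]
which is \eqref{eq:ratio}. Finally, $\log h(Y)\ge1-1/h(Y)$, and the right side
is integrable with nonnegative mean. So $\Delta$ exists and lies in
$[0,\infty]$.
\end{proof}

\subsection{Supporting remarks}

Neither remark is used in the proofs above.

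\begin{remark}[The update as a maximizer]
Like \citet{source}, we call the classical formula \eqref{eq:step} the EM update.
It agrees with the definition by maximization. The E-step forms the law of
$(X,Y)$. Under the hypotheses of Theorem~\ref{t:law}, the expected complete-data
log-likelihood of a candidate prior $\pi$, relative to that of $\rho$, is
\[
\E\log\frac{\pi(X)\,p(Y\mid X)}{\rho(X)\,p(Y\mid X)}
=\KL\big(q(x)\,\|\,\rho(x)\big)-\KL\big(q(x)\,\|\,\pi(x)\big),
\]
which is largest at $\pi=q$.
\end{remark}

\begin{remark}[The classical intermediate bound]
The proof of \citet{source} passes through
$\Delta\ge\KL(q(x)\,\|\,\rho(x))$, which their theorem does not assert. To
recover it, apply $\log t\le t-1$ to $g(X')/h(Y)$ in place of $Z$. This variable
has mean one by \eqref{eq:h}, so $\E\log g(X')\le\E\log h(Y)$.
\end{remark}

\end{document}
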